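# Online State Exploration with Predictions: A Short Proof by Equal Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online state exploration, an algorithm pays distance and penalty costs to reach a state that dominates a hidden $d$-dimensional target. Im, Moseley, Xu and Zhang proved a trade-off between consistency, robustness and prediction error for this problem. This note gives a short, self-contained proof of their theorem. Our algorithm keeps a single number from the prediction and gives all coordinates the same budget, so the analysis is one geometric sum and one case distinction. The bounds also improve: at the same consistency, the dependence of the robustness on $\epsilon$ drops from $\epsilon^{-2d}$ to $\epsilon^{-1}$.

**Keywords:** Online Algorithms · Learning-augmented Algorithms · Online Bidding · Competitive Ratio

## 1 Introduction

A learning-augmented algorithm receives a prediction of its input and is not told how reliable it is. The algorithm is *$\alpha$-consistent* if it pays at most $\alpha$ times the optimum when the prediction is correct. It is *$\beta$-robust* if it pays at most $\beta$ times the optimum for every prediction.

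When the unknown is a single number, the trade-off between these ratios is well understood. See [3] for deterministic online bidding, [5] for randomized bidding, [4] for contract scheduling, and [1] for online search. Im, Moseley, Xu and Zhang [6] introduced online state exploration, where the unknown is a vector. Their main theorem [6, Theorem 3] gives a trade-off in every dimension.

**Guess-and-Double.** In one dimension, it suffices to scale a geometric sequence of guesses so that one guess lands just above the prediction. The algorithm of [6] aligns its budgets with the predicted coordinates individually. It computes a logarithmic offset for each coordinate, sorts the offsets, and joins $d$ geometric progressions with corrections at the junctions. Its analysis rests on two technical lemmas about the joined sequence, whose proofs the proceedings version omits. We know of no other proof of the theorem. This suggests a question:

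> *Is one geometric progression, aligned with one number, enough in every dimension?*

We show that it is.

### 1.1 The Online State Exploration Problem

We use the model of [6]. States are points of $\mathbb{R}^d_{\ge0}$, and $\mathbf u$ *dominates* $\mathbf v$, written $\mathbf u\succeq\mathbf v$, if $u_i\ge v_i$ for all $i$. The algorithm starts at $\mathbf 0$ and must reach a state dominating a hidden target $\mathbf t$. After each move it learns only whether it has succeeded.

A move from $\mathbf u$ to $\mathbf v$ costs $\mathsf D(\mathbf u,\mathbf v)+\mathsf P(\mathbf u)$, where the distance $\mathsf D$ and the penalty $\mathsf P$ are known and nonnegative. Let $\mathbf e_i$ be the $i$-th unit vector, and define $\tilde{\mathbf u}$ by $\tilde u_i=\mathsf D(\mathbf 0,u_i\mathbf e_i)$. The assumptions are:

- (Identity) $\mathsf D(\mathbf u,\mathbf u)=0$.
- (Monotonicity) If $\mathbf u\succeq\mathbf v$, then $\mathsf D(\mathbf 0,\mathbf u)\ge\mathsf D(\mathbf 0,\mathbf v)$.
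- (Submodularity) If $\mathbf u\succeq\mathbf v$ and $w\ge0$, then $\mathsf D(\mathbf u,\mathbf u+w\mathbf e_i)\le\mathsf D(\mathbf v,\mathbf v+w\mathbf e_i)$.
- (Penalty) $\mathsf P(\mathbf u)\le\gamma\|\tilde{\mathbf u}\|_\infty$ for a given $\gamma\ge0$. In particular, $\mathsf P(\mathbf 0)=0$.

The total cost $\mathrm{ALG}$ is compared with $\mathrm{OPT}=\mathsf D(\mathbf 0,\mathbf t)$, which is assumed to be at least $1$. As in [6, Algorithm 1], for each budget $B>0$ the algorithm can find
$$x_i(B)=\max\{x\ge0:\mathsf D(\mathbf 0,x\mathbf e_i)\le B\}.$$

The algorithm also receives a predicted target $\mathbf t'$, whose *error* is $\eta=\|\tilde{\mathbf t}-\tilde{\mathbf t}'\|_\infty$. Throughout, we write
$$\psi=(1+\gamma)d-\gamma .$$

### 1.2 Our Contributions

We prove [6, Theorem 3] with a simpler algorithm and the stronger bounds in Table 1. The proof uses no earlier result.

**Table 1.** Deterministic guarantees. Here $a=1+\frac{1+2/\epsilon}{d-\gamma/(1+\gamma)}$ and $\kappa=2(1+\gamma)d-\gamma$. The $O(\cdot)$ entries are for small $\epsilon$. Section 2.2 compares the exact coefficients for all parameters.

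| | [6, Theorem 3] | This note (Theorem 1) |
|---|---|---|
| Consistency | $\psi(1+\epsilon)$ | $\psi(1+\epsilon)$ |
| Robustness | $\psi(1+\epsilon)a^{2d}$ | $\min\{\psi(1+\epsilon)a^{d},\ 4(1+\gamma)d(1+1/\epsilon)\}$ |
| Degradation rate in $\eta$ | $O(\gamma\epsilon^{-(2d+1)}d^{-(2d-1)})$ | $O((1+\gamma)d\epsilon^{-2})$ |
| Additional (consistency, robustness) pair | $(\kappa,e^2\kappa)$ | $(\kappa,2\kappa)$ |

The ingredients come from earlier work. Raising one coordinate at a time within a budget is the framework of [6], and our estimate for a single move is essentially their Proposition 1. Rounds that give every task the same geometrically growing allowance are standard; see, for example, [2]. Scaling a geometric sequence to a prediction, with a buffer against error, appears in Angelopoulos and Kamali [4]. Anand et al. [1] use a similar buffer.

What we add is the observation that equal budgets already achieve the constant $\psi$, so the coordinates need no separate alignment. We do not revisit the lower bound, the prediction-free algorithm or the problem-specific analyses of [6].

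## 2 Algorithms and Analysis

Section 2.1 bounds the cost of exploration in terms of one budget. Section 2.2 chooses the budgets from the prediction and proves the theorem.

### 2.1 Algorithmic Intuition and Framework

**Algorithmic Intuition.** Suppose we knew a number $B\ge\|\tilde{\mathbf t}\|_\infty$. Raising each coordinate $i$ in turn to $x_i(B)$ would dominate the target. This incurs $d$ distances of at most $B$ and $d-1$ penalties of at most $\gamma B$, for a total of at most $\psi B$. So the only thing to guess is the number $\|\tilde{\mathbf t}\|_\infty$.

**Algorithmic Framework.** We try geometrically increasing guesses, each on all coordinates. We call the moves made with budget $B_j$ *sweep $j$*.

> **Algorithm 1** (Equal-Budget Sweeps)
>
> **Input:** a ratio $b>1$ and budgets $B_j=B_0b^j$, where $B_0>0$.
>
> For $j=0,1,2,\dots$ and, within each $j$, for $i=1,\dots,d$:
>
> 1. Move by setting coordinate $i$ to $x_i(B_j)$.
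> 2. Stop if the new state dominates the target.

**Lemma 1.** *If $B_k\ge\|\tilde{\mathbf t}\|_\infty$, then Algorithm 1 stops by the end of sweep $k$, and*
$$\mathrm{ALG}\le C\,B_k,\qquad\text{where}\quad C=\psi+\frac{(1+\gamma)d}{b-1}.$$

*Proof.* Since $\tilde t_i\le B_k$, we have $x_i(B_k)\ge t_i$ for every $i$. This gives the first claim.

Each $x_i$ is nondecreasing, so a move of sweep $j$ raises some coordinate $i$ of the current state $\mathbf u$ by an amount $w$ with $0\le w\le x_i(B_j)$. By submodularity and then monotonicity,
$$\mathsf D(\mathbf u,\mathbf u+w\mathbf e_i)\le\mathsf D(\mathbf 0,w\mathbf e_i)\le\mathsf D(\mathbf 0,x_i(B_j)\mathbf e_i)\le B_j .$$
Every coordinate of the new state is zero or was set with a budget of at most $B_j$. The penalty for leaving that state is therefore at most $\gamma B_j$.

The origin has no penalty. Charge the penalty for leaving each later state to the move that entered it. A move of sweep $j$ is then charged at most $(1+\gamma)B_j$ in total. The $d$-th move of sweep $k$, if it is made, is charged at most $B_k$, because no move follows it. Since $\sum_{j\le k}B_j\le\bigl(1+\frac1{b-1}\bigr)B_k$, we obtain
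$$\mathrm{ALG}\le(1+\gamma)d\sum_{j=0}^kB_j-\gamma B_k\le C\,B_k.\qquad\square$$

### 2.2 Algorithms Leveraging Predictions

**Theorem 1.** *Let $\epsilon>0$ and $a=1+\frac{1+2/\epsilon}{d-\gamma/(1+\gamma)}$. There is a deterministic algorithm with*
$$\mathrm{ALG}\le\min\{R\cdot\mathrm{OPT},\ \ \psi(1+\epsilon)\,\mathrm{OPT}+L\eta\},$$
*where*
$$R=\min\{\psi(1+\epsilon)a^d,\ 4(1+\gamma)d(1+1/\epsilon)\},\qquad L=4(1+\gamma)d(1+\epsilon)(1+1/\epsilon)^2 .$$
*With other parameters, the same algorithm is $\kappa$-consistent and $2\kappa$-robust, where $\kappa=2(1+\gamma)d-\gamma$.*

The algorithm has two parameters, the ratio $b>1$ and a buffer $s\ge1$.

> **Algorithm 2** (Sweeps with a Prediction)
>
> 1. Let $p=\max\{1,\|\tilde{\mathbf t}'\|_\infty\}$.
> 2. Run Algorithm 1, taking as budgets those numbers $sp\,b^m$, $m\in\mathbb Z$, that are at least $1$.

**Lemma 2.** *Algorithm 2 is $Cb$-robust and $Cs$-consistent. If $s>1$, it also satisfies*
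$$\mathrm{ALG}\le Cs\,(\mathrm{OPT}+\lambda\eta),\qquad\text{where}\quad\lambda=\max\Bigl\{1,\frac{b-s}{s-1}\Bigr\}.$$

*Proof.* Let $\tau=\max\{1,\|\tilde{\mathbf t}\|_\infty\}$. Monotonicity and $\mathrm{OPT}\ge1$ give $\tau\le\mathrm{OPT}$. The triangle inequality for $\|\cdot\|_\infty$ gives $|p-\tau|\le\eta$.

Let $B$ be the least number of the form $sp\,b^m$, $m\in\mathbb Z$, that is at least $\tau$. It is a budget because $\tau\ge1$, so $\mathrm{ALG}\le CB$ by Lemma 1. By minimality $B<b\tau$, which proves robustness. For the other two claims there are two cases.

- If $\tau\le sp$, then $B\le sp\le s(\tau+\eta)$. This case always applies when $\eta=0$, which proves consistency.
- If $\tau>sp$, then $\tau>s(\tau-\eta)$, that is, $(s-1)\tau<s\eta$. For $s>1$ it follows that
$$B<s\tau+(b-s)\tau\le s\tau+\lambda(s-1)\tau\le s(\tau+\lambda\eta).$$

Thus, for $s>1$, both cases give $B\le s(\mathrm{OPT}+\lambda\eta)$. $\square$

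*Proof of Theorem 1.* Taking $b=2$ and $s=1$ gives $C=\kappa$, so Lemma 2 proves the last claim.

For the rest, take $s=1+\epsilon/2$ and $b=1+d(a-1)$. Since $a-1=(1+\gamma)(1+2/\epsilon)/\psi$,
$$C=\psi\Bigl(1+\frac{\epsilon}{2+\epsilon}\Bigr),\qquad Cs=\psi(1+\epsilon),\qquad \psi b\le2(1+\gamma)d(1+1/\epsilon).$$
Bernoulli's inequality gives $b\le a^d$, so $Cb\le\psi(1+\epsilon)a^d$. We also have $Cb\le2\psi b$. Hence $Cb\le R$.

Finally, $\lambda\le\max\{1,2b/\epsilon\}\le2b(1+1/\epsilon)$, so $Cs\lambda\le L$. Lemma 2 now gives the theorem. $\square$

**Remark on the Degradation Rate.** The consistency and robustness claims of [6, Theorem 3] follow at once, since $a^d\le a^{2d}$ and $2<e^2$. We recover its degradation rate in both of the forms given in [6].

*Exact form.* The rate in [6] abbreviates the coefficient of $\eta$ in the following guarantee [6, Lemmas 4 and 5], stated there for all $a>1$ and $s=a^{\theta d}$ with $\theta\in(0,1]$:
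$$\mathrm{ALG}\le\Bigl(\psi+\frac{1+\gamma}{a-1}\Bigr)\min\Bigl\{a^{2d}\,\mathrm{OPT},\ \ s\Bigl(\mathrm{OPT}+\frac{a^{2d}-s}{s-1}\,\eta\Bigr)\Bigr\}.$$
Our Algorithm 2 meets this guarantee for every such $a$ and $s$. With $b=1+d(a-1)$, the first factor is exactly $C$. Moreover $a^{2d}\ge b$ and $a^{2d}\ge s^2\ge2s-1$, so $\lambda\le(a^{2d}-s)/(s-1)$. Lemma 2 gives the claim.

*Asymptotic form.* The exact coefficient of $\eta$ above is always at least $d$. The expression $O(\gamma\epsilon^{-(2d+1)}d^{-(2d-1)})$ therefore refers to small $\epsilon$, with $\gamma$ read as $1+\gamma$, as in the case $\gamma=0$ in [6, Corollary 2]. For $\epsilon\le1/(2d)$ we have $d(d\epsilon)^{2d-1}\le1$, and so
$$L\le32(1+\gamma)\,d\epsilon^{-2}\le32(1+\gamma)\,\epsilon^{-(2d+1)}d^{-(2d-1)} .$$

## 3 Conclusion

The trade-off of Im, Moseley, Xu and Zhang needs only an estimate of the largest coordinate distance of the target. With equal budgets, the dimension and the penalty enter the analysis through the single constant $C$, and what remains is one-dimensional guessing. We have not determined the best robustness for a given consistency for general $d$ and $\gamma$. It would be interesting to know how much unequal budgets can gain.
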